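# When Does Latent-Space Importance Weighting Beat Original-Space Weighting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a density ratio over a sufficient representation lowers the variance of the weights. For a predictor with a fixed number of parameters, it also lowers the asymptotic target risk. We ask whether this remains true when the number of parameters is proportional to the sample size. For least squares on a Gaussian representation, we derive the limiting risk under arbitrary misspecification and show that latent weights can lose by an unbounded factor. In the homoscedastic linear model, they win against every independent nuisance shift at every aspect ratio if and only if the latent log ratio plus an independent logistic variable is log-concave. This holds whenever the largest latent weight is at most $7+4\sqrt3$ times the smallest, and the constant is optimal. We also determine the largest possible loss to leading order, and give thresholds for misspecified labels and for dependent nuisance shifts. Averaging leverages in place of weights restores the ordering in all these cases. The reversal also occurs under logistic loss.

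## 1 Introduction

Under covariate shift, the source and target populations share the conditional law of the label but differ in their covariates. Importance weighting fits a predictor to source data after multiplying each loss by the target-to-source density ratio $r^*$ (Shimodaira, 2000). If a representation $U=R(X)$ is sufficient for the label, the latent ratio $r_R(U)=\mathbb E[r^*(X)\mid U]$ gives the same population objective with less variable weights (Stojanov et al., 2019).

Jiao, Kang, Xiang, Yang and Zhou (2026) carry this Rao–Blackwell argument through the fitting step. For a fixed finite-dimensional class, possibly misspecified, they prove that latent weights give a smaller $n^{-1}$ coefficient of the expected excess target risk. Their representation is trained toward a standard Gaussian law. In their image experiments it has dimension $d=128$, while the domains contain between 157 and 1123 observations. It is therefore natural to ask whether removing irrelevant shift from the weights still helps when $\kappa=d/n$ is not small.

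It need not. Consider a linear model with unit noise variance and $\kappa=1/2$, in which half of the source population receives 100 times the weight of the other half. Least squares with these latent weights has limiting excess risk $5.05$. Now let an independent, irrelevant binary covariate undergo the same shift. Including it in the weights raises their second moment from $1.96$ to $3.84$, yet lowers the limiting excess risk to $2.85$.

The reason is that an observation acts on the fit through its leverage, which saturates as its weight grows. In the example, latent weights make the fit nearly interpolate about $d$ heavy observations. The irrelevant factor blurs the boundary between heavy and light observations, so that more of them share the fit. We characterize when such an effect is possible. Our contributions are as follows.

- *A risk formula under arbitrary misspecification.* We compute the expected target risk of weighted least squares up to $O(n^{-1/2})$. Weights and labels may depend on all $d$ features in any way (Theorem 5).
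- *An exact criterion.* For homoscedastic linear labels and independent nuisance shifts, the ordering is equivalent to a log-concavity property of the latent ratio (Theorem 6). If $\Gamma$ is the ratio of the largest to the smallest latent weight, the ordering is guaranteed exactly up to $\Gamma=7+4\sqrt3$ (Corollary 7). The largest possible loss is a factor $(1/4+o(1))\sqrt\Gamma$ (Theorem 8).
- *Thresholds beyond that model.* We treat arbitrary labels (Theorem 9) and nuisance shifts that depend on the representation (Theorem 11). When both are allowed, the ordering fails at every $\kappa>0$, even for arbitrarily mild shifts.
- *A valid form of conditional averaging.* Averaging leverages over the representation never increases the limiting risk (Proposition 12).

Table 1 collects the comparisons. There $\Lambda$ is an independent standard logistic variable. All entries concern squared loss. For logistic loss we prove that the reversal occurs (Proposition 13), but we do not obtain thresholds.

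| Nuisance shift | Labels | Latent weights are no worse if | Sharpness |
|---|---|---|---|
| Independent | Homoscedastic linear | $\log r_R+\Lambda$ is log-concave (all $\kappa$) | Also necessary |
| Independent | Homoscedastic linear | $\Gamma\le7+4\sqrt3$ (all $\kappa$) | Optimal constant |
| Independent | Arbitrary | $\kappa\Gamma(\Gamma-1)\le1/4$ | Within a factor of 4 |
| Arbitrary | Linear | $\kappa\sup r^*\le1/3$ | Optimal constant |
| Arbitrary | Arbitrary | No threshold exists | Fails at every $\kappa$ |

*Table 1: Ordering of the limiting target risks.*

### 1.1 Related Work

*Conditional averaging of importance weights.* Marginalizing weights is a classical variance-reduction device (Doucet et al., 2000). Kiyohara et al. (2024) use it in off-policy evaluation. Maia Polo and Vicente (2023) and Clivio et al. (2026) show that representations improve effective sample size and overlap. The closest result to our question is the fitted-risk comparison of Jiao et al. (2026, Section 4.4), which keeps the number of parameters fixed. Liu et al. (2020) find that conditioning can increase variance in off-policy evaluation, because different summands are conditioned on different statistics. In our setting the variance of the weighted loss at each fixed predictor does decrease, and the reversal comes from fitting.

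*Weighted regression in proportional dimension.* We use the leave-one-out method of El Karoui et al. (2013). For a linear model with weights independent of the data, the leverage equation and variance in Theorem 5 go back to the bootstrap analysis of El Karoui and Purdom (2018). Kolossov et al. (2024) analyze weighted subsampling with Gaussian features and show that selecting data can improve on using all of it. Stromberg et al. (2025) show that class weights in a Gaussian mixture must be adjusted for $d/n$. Theorem 5 needs no such structure on the weights or labels. To our knowledge, the comparisons in Section 4 are new. Their mechanism is related to the risk peak at interpolation (Hastie et al., 2022).

*Dispersion and log-concavity.* Adding arbitrary independent noise spreads all quantiles of a distribution apart exactly when the distribution is log-concave (Lewis and Thompson, 1981; Droste and Wefelmeyer, 1985). Theorem 6 reduces the risk comparison to this phenomenon. We prove the form needed here directly.

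### 1.2 Outline

Section 2 defines the two estimators, and Section 3 derives their risk. Section 4 contains the comparisons. Section 5 lists open problems. All proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Preliminaries

*Notation.* Let $(X,Y)$ have source law $P_{\mathcal S}$ and target law $P_{\mathcal T}$, with $Y$ real. Binary labels are a special case. Expectations without a subscript refer to the source. We write $\sigma(t)=1/(1+e^{-t})$, and $\mathbf e_1$ for the first coordinate vector.

**Assumption 1.** The law of $Y$ given $X$ is the same in both domains. The covariate density ratio $r^*$ is bounded above and away from zero. A fixed map $R$ into $\mathbb R^d$ is sufficient: $Y$ and $X$ are conditionally independent given $U=R(X)$.

**Definition 2 (Nuisance factor and spread).** Put $r_R(U)=\mathbb E[r^*(X)\mid U]$ and
$$
\xi=\frac{r^*(X)}{r_R(U)},\qquad \Gamma=\frac{\operatorname{ess\,sup}r_R}{\operatorname{ess\,inf}r_R}.
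$$
The nuisance shift is *independent* if $\xi$ is independent of $U$ under the source law.

We always have $\mathbb E[\xi\mid U]=1$. Independence holds if $X=(U,V)$ has independent blocks in both domains. Every mean-one law with compact support in $(0,\infty)$ is the law of $\xi$ in such a model.

### 2.2 Weighted Prediction

Given $n$ independent source observations and a positive weight $w(X)$, define
$$
\hat\theta_w=\arg\min_{\theta\in\mathbb R^d}\sum_{i=1}^nw(X_i)(Y_i-\theta^\top U_i)^2 .
$$
Method A uses the latent weight $r_R(U)$. Method B uses the original-space weight $r^*(X)$. They share the features and the population objective.

Let $\theta_{\mathcal T}$ minimize $\mathcal R_{\mathcal T}(\theta)=\mathbb E_{\mathcal T}(Y-\theta^\top U)^2$. The excess risk is
$$
\mathcal E_{\mathcal T}(\theta)=\mathcal R_{\mathcal T}(\theta)-\mathcal R_{\mathcal T}(\theta_{\mathcal T})=\mathbb E\big[r^*\{(\theta-\theta_{\mathcal T})^\top U\}^2\big].
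$$
We call the labels *linear* if $\mathbb E[Y\mid U]=\theta_0^\top U$ for some $\theta_0$. They are *homoscedastic linear* if, in addition, $\operatorname{Var}(Y\mid U)$ is a constant $s^2>0$.

## 3 Convergence Analysis

### 3.1 Conditions and Leverage

We take the source representation to have the Gaussian reference law used in the first stage of Jiao et al. (2026). Its target law need not be Gaussian.

**Assumption 3.** Under the source law, $U\sim\mathcal N(0,I_d)$ and $Y$ is sub-Gaussian.

Assumptions 1 and 3 are in force everywhere except Section 4.5.

**Definition 4 (Leverage and limiting risk).** For $\kappa\in(0,1)$ and a weight $w$ bounded above and away from zero, let $c_w>0$ be the unique constant such that
$$
\rho_w=\frac{c_ww}{1+c_ww}\quad\text{satisfies}\quad\mathbb E\rho_w=\kappa .
$$
Let $\theta_w$ minimize $\mathbb E[\rho_w(Y-\theta^\top U)^2]$. Put $\varepsilon_w=Y-\theta_w^\top U$ and
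$$
H_w=\mathbb E[\rho_w(1-\rho_w)],\qquad
\mathcal Q(w)=\mathcal E_{\mathcal T}(\theta_w)+\frac{\mathbb E[\rho_w^2\varepsilon_w^2]}{H_w}. \tag{1}
$$
Subscripts $A$ and $B$, as in $\rho_A$ and $\mathcal Q_B$, refer to the two methods.

The variable $\rho_w$ approximates a diagonal entry of the weighted hat matrix. The two terms of $\mathcal Q$ are the bias and the variance.

### 3.2 Explicit Target Risk

**Theorem 5.** Fix $M>2$. Suppose $\kappa=d/n\in[1/M,1-1/M]$ and $\mathbb Ee^{Y^2/M}\le2$. Let $\hat w$ be a weight estimated independently of the sample, and let $r^*,w,\hat w$ take values in $[1/M,M]$. For $n\ge n_0(M)$,
$$
\big|\mathbb E\,\mathcal E_{\mathcal T}(\hat\theta_{\hat w})-\mathcal Q(w)\big|
\le C_M\big(n^{-1/2}+\mathbb E\|\hat w-w\|_{L^2(P_{\mathcal S})}\big).
$$
The proof is in Appendix A.1.

As $\kappa\to0$, both methods satisfy
$$
\mathcal Q(w)=\kappa\,\mathbb E[w^2(Y-\theta_{\mathcal T}^\top U)^2]+O(\kappa^2).
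$$
Conditional Jensen's inequality orders the leading terms, as in the fixed-dimensional theory. At positive $\kappa$, leverage replaces the weight, and the two methods can also have different biases.

## 4 Comparisons

We compare $\mathcal Q_A$ with $\mathcal Q_B$. In our least-squares counterexamples, the weights and labels involve at most two coordinates of $U$. Hence $\mathcal Q$ does not depend on $d$, and it is continuous in $\kappa$. By Theorem 5, each strict inequality then holds for the actual expected risks for all large $n$ when $d/n\to\kappa$. The same is true with bounded, consistently estimated weights.

### 4.1 Independent Nuisance Shift with Linear Labels

For homoscedastic linear labels, $\theta_w=\theta_{\mathcal T}=\theta_0$ and
$$
\mathcal Q(w)=s^2(\kappa/H_w-1). \tag{2}
$$
Unit weights are optimal here, so this model isolates the variance cost of weighting. That is the cost that conditional averaging is meant to reduce.

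Let $L=\log r_R(U)$ and define
$$
F(t)=\mathbb E\,\sigma(t+L),\qquad J(u)=F'(F^{-1}(u)),\quad 0<u<1 .
$$
Let $\widehat J$ be the least concave majorant of $J$ on $(0,1)$.

**Theorem 6.** Suppose the labels are homoscedastic linear, and fix $r_R$. For every $\kappa\in(0,1)$,
$$
\mathcal Q_A=s^2\Big(\frac{\kappa}{J(\kappa)}-1\Big),\qquad
\inf_\xi\mathcal Q_B=s^2\Big(\frac{\kappa}{\widehat J(\kappa)}-1\Big). \tag{3}
$$
The infimum is over independent nuisance factors, and two-valued factors suffice. The following are equivalent.

(i) $\mathcal Q_A\le\mathcal Q_B$ for every $\kappa\in(0,1)$ and every independent nuisance shift.

(ii) $L+\Lambda$ has a log-concave density, where $\Lambda$ is an independent standard logistic variable.

When they hold, the inequality in (i) is strict unless $\xi$ is constant.

**Corollary 7.** Conditions (i) and (ii) hold if $L$ has a log-concave density, or if
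$$
\Gamma\le7+4\sqrt3\approx13.93 .
$$
For every larger $\Gamma$, condition (i) fails at $\kappa=1/2$ when $r_R$ takes two equally likely values with ratio $\Gamma$.

The proofs are in Appendix A.2. The product shift in the coordinate model of Jiao et al. (2026) satisfies the criterion. Each of its factors is uniformly distributed, so its logarithm is log-concave. Strong shifts between a few subpopulations can violate the criterion.

The example in the introduction follows from (2). There $H_A=10/121$. The variable $c_Br^*$ takes the values $1/100,1,100$ with probabilities $1/4,1/2,1/4$, so $H_B=1/8+50/101^2$.

The next result determines how much latent weighting can lose.

**Theorem 8.** For homoscedastic linear labels, every $\kappa$ and every independent nuisance shift,
$$
\frac{\mathcal Q_A}{\mathcal Q_B}\le\frac{(1+\sqrt\Gamma)^2}{4\sqrt\Gamma}.
$$
The supremum of $\mathcal Q_A/\mathcal Q_B$ over $\kappa$ and all such models with spread $\Gamma$ is $(1/4+o(1))\sqrt\Gamma$ as $\Gamma\to\infty$. The proof is in Appendix A.3.

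### 4.2 Independent Nuisance Shift with Arbitrary Labels

Under misspecification the nuisance factor moves the bias as well as the variance. A condition on the latent ratio alone controls both effects, however strong the nuisance shift is.

**Theorem 9.** Let the nuisance shift be independent, and put $\lambda=\kappa\Gamma(\Gamma-1)$.

(i) If $\lambda\le1/4$, then for every label law,
$$
\mathcal Q_B-\mathcal Q_A\ge\frac{1-4\lambda}{H_A}\,\mathbb E\big[(\rho_B-\rho_A)^2\varepsilon_B^2\big]\ge0 .
$$

(ii) For every $K>1$ and all large $\Gamma$, there is a model with binary labels in which $\mathcal Q_B<\mathcal Q_A$ at $\kappa=K/\Gamma^2$.

Thus the sample size that guarantees the ordering for all label laws has exact order $d\,\Gamma^2$. Original-space weights can also outperform both latent weights and unit weights, so the reversal is not confined to models where weighting is unnecessary.

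**Proposition 10.** For every $K$, there is a model with $\kappa=1/2$ and an independent nuisance shift in which
$$
K\,\mathcal Q_B\le\min\{\mathcal Q_A,\mathcal Q(1)\}.
$$

Both results are proved in Appendix A.4.

### 4.3 Dependent Nuisance Shift

The fixed-dimensional comparison uses only $\mathbb E[\xi\mid U]=1$. At that level of generality, the ordering has a sharp threshold for linear labels and none for arbitrary labels.

**Theorem 11.**

(i) If the labels are linear and $\kappa\|r^*\|_\infty\le1/3$, then $\mathcal Q_A\le\mathcal Q_B$.

(ii) For every $\kappa\in(1/3,1)$ and $C>1$, there is a model with linear labels and $1/C\le r^*\le C$ in which $\mathcal Q_B<\mathcal Q_A$.

(iii) For every $\kappa\in(0,1)$ and $C>1$, there is a model with labels in $\{-1,1\}$ and $1/C\le r^*\le C$ in which $\mathcal Q_B<\mathcal Q_A$.

The proof is in Appendix A.5. The examples in (ii) and (iii) are small perturbations, and we make no claim that their risk gaps are large.

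### 4.4 Averaging the Leverage

Formula (1) identifies the quantity to which conditional averaging should be applied.

**Proposition 12.** For any weight $w$ as in Definition 4, define the latent weight
$$
\bar w(U)=\frac{\mathbb E[\rho_w\mid U]}{1-\mathbb E[\rho_w\mid U]} .
$$
For every label law and every nuisance shift, $\theta_{\bar w}=\theta_w$ and
$$
\mathcal Q(w)-\mathcal Q(\bar w)\ge\frac{\mathbb E[\operatorname{Var}(\rho_w\mid U)\,\varepsilon_w^2]}{H_w}\ge0 .
$$
The proof is in Appendix A.6.

Taking $w=r^*$ gives a latent weight that is never worse than Method B. It requires no labels, although it does require the original-space ratio. Under an independent nuisance shift, $\bar w$ is a function of $r_R$, and differentiation gives
$$
\frac{d\log\bar w}{d\log r_R}
=\frac{\mathbb E[\rho_B(1-\rho_B)\mid U]}{\mathbb E[\rho_B\mid U]\,\mathbb E[1-\rho_B\mid U]}\in(0,1].
$$
The improved weight is therefore a tempered latent ratio. It resembles the flattened weights of Shimodaira (2000), with an exponent that varies with $r_R$.

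### 4.5 Logistic Loss

The reversal also occurs with the logistic loss, bounded features and compact parameter set of Jiao et al. (2026). Let $z(U)\in\{0,1\}^k$ indicate the cell of $U$ in a partition into $k$ cells. Fit the score $\theta^\top z(U)$ over $\theta\in[-1,1]^k$ by weighted logistic risk minimization, with score zero on empty cells.

**Proposition 13.** There is an absolute constant $c_0>0$ with the following property. For all integers $\Gamma\ge2$ and $k\ge1$, some model satisfying Assumption 1 has binary labels, spread $\Gamma$, an independent nuisance shift and, at $n=\Gamma k$,
$$
\mathbb E\,\mathcal E^{\log}_{\mathcal T}(\hat\theta_A)\ge c_0\sqrt\Gamma\;\mathbb E\,\mathcal E^{\log}_{\mathcal T}(\hat\theta_B)>0 .
$$
Here $\mathcal E^{\log}_{\mathcal T}$ is the excess target logistic risk. The proof is in Appendix A.7.

This is consistent with their theorem, which lets $n\to\infty$ with $k$ fixed. Here $n$ can be arbitrarily large and the bounds on $r^*$ stay fixed, but so does $k/n$.

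## 5 Conclusion

When the number of parameters is proportional to the sample size, less variable weights need not give a better predictor. For homoscedastic linear labels and independent nuisance shifts, the advantage of latent weights is equivalent to log-concavity of a smoothed log ratio. Under misspecification with independent nuisance shifts, it is guaranteed once $n$ is of order $d\,\Gamma^2$. Conditional averaging remains valid for all label laws and nuisance shifts if it is applied to leverages.

The best constant in Theorem 9 lies between $1/4$ and $1$ and is not determined. Exact criteria for logistic loss, penalized fits and non-Gaussian representations also remain open.

## Appendix A

Sufficiency implies $\mathbb E[h(X)\mid U,Y]=\mathbb E[h(X)\mid U]$ for bounded $h$. We use this throughout. In particular,
$$
\mathcal Q(w)+\mathcal R_{\mathcal T}(\theta_{\mathcal T})=\mathbb E[\omega_w\varepsilon_w^2],\qquad
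\omega_w=r_R+\frac{\mathbb E[\rho_w^2\mid U]}{H_w}. \tag{4}
$$
For Method A,
$$
\frac{\omega_A}{\rho_A}=\frac1{c_A}+r_R+\frac{\rho_A}{H_A}. \tag{5}
$$

### A.1 Proof of Theorem 5

First take $\hat w=w$ and drop the subscript from $c,\rho,\varepsilon,H$. The quantities $c,\rho,1-\rho$ are bounded above and away from zero, and $\|\theta_w\|+\|\theta_{\mathcal T}\|\le C_M$. Write $Z=O_*(a_n)$ if $\|Z\|_{L^q}\le C_{M,q}a_n$ for each fixed $q$ and all large $n$. Hölder's inequality allows us to multiply such bounds.

*Preliminary bounds.* Put $S=\sum_iw_iU_iU_i^\top$ and $\Delta=\hat\theta_w-\theta_w$. Let $S_i,\Delta_i$ be the same objects with observation $i$ removed. For an $N\times d$ standard Gaussian matrix $G$ with $N\ge d\ge2$, Halko et al. (2011, Proposition A.3) give the pseudoinverse bound
$$
P\Big\{\|G^+\|_{\rm op}\ge\frac{t\,e\sqrt N}{N-d+1}\Big\}\le t^{-(N-d+1)},\qquad t>0 .
$$
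Since $w\ge1/M$, we get $\|S^{-1}\|_{\rm op}\le\|S_i^{-1}\|_{\rm op}=O_*(1/n)$. The projection inequality $\Delta^\top S\Delta\le\sum_iw_i\varepsilon_i^2$ gives $\|\Delta\|=O_*(1)$, and likewise $\|\Delta_i\|=O_*(1)$. By independence, $g_i=U_i^\top\Delta_i=O_*(1)$.

*Leverages.* Let $q_i=U_i^\top S_i^{-1}U_i$ and $\hat c=\operatorname{tr}S^{-1}$. Moment bounds for Gaussian quadratic forms give $q_i-\operatorname{tr}S_i^{-1}=O_*(n^{-1/2})$, because $\|S_i^{-1}\|_F=O_*(n^{-1/2})$. Also $0\le\operatorname{tr}S_i^{-1}-\hat c\le\|S_i^{-1}\|_{\rm op}$.

The trace of the hat matrix is $\sum_iw_iq_i/(1+w_iq_i)=d$, while $n^{-1}\sum_i\rho_i=\kappa+O_*(n^{-1/2})$. Hence
$$
(\hat c-c)\,\frac1n\sum_i\frac{w_i}{(1+\hat cw_i)(1+cw_i)}=O_*(n^{-1/2}).
$$
The average is at least $1/\{C_M(1+\hat c)\}$, and $\hat c=O_*(1)$. Thus $q_i=c+O_*(n^{-1/2})$.

Let $\hat\varepsilon_i=\varepsilon_i-U_i^\top\Delta$. Subtracting the normal equations with and without observation $i$ gives
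$$
\Delta-\Delta_i=w_i\hat\varepsilon_iS_i^{-1}U_i,\qquad
\hat\varepsilon_i=\frac{\varepsilon_i-g_i}{1+w_iq_i}=(1-\rho_i)(\varepsilon_i-g_i)+O_*(n^{-1/2}). \tag{6}
$$

*Fixed directions.* Fix a unit vector $v$. The normal equations and exchangeability give $\mathbb E[w_1\hat\varepsilon_1U_1^\top v]=0$. Multiply by $c$ and use (6), $cw(1-\rho)=\rho$ and $\mathbb E[\rho\varepsilon U]=0$. This yields
$$
v^\top\mathbb E[\rho UU^\top]\,\mathbb E\Delta_1=O(n^{-1/2})
$$
uniformly in $v$. Hence $\|\mathbb E\Delta_1\|=O(n^{-1/2})$.

Given $S_i$, the variable $v^\top S_i^{-1}U_i$ is Gaussian with standard deviation at most $\|S_i^{-1}\|_{\rm op}$. So $v^\top(\Delta-\Delta_i)=O_*(1/n)$. It follows that $\|\mathbb E\Delta\|=O(n^{-1/2})$. The Efron–Stein inequality gives
$$
\operatorname{Var}(v^\top\Delta)\le\sum_i\mathbb E\{v^\top(\Delta-\Delta_i)\}^2=O(1/n).
$$
Therefore $\Omega=\mathbb E\Delta\Delta^\top$ and $\Omega_1=\mathbb E\Delta_1\Delta_1^\top$ have operator norm $O(1/n)$ and Frobenius norm $O(n^{-1/2})$. Their traces differ by $O(n^{-1/2})$, since $\|\Delta-\Delta_1\|=O_*(n^{-1/2})$.

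As $\operatorname{Var}(U^\top\Omega U)=2\|\Omega\|_F^2$, Cauchy–Schwarz gives, for $|h|\le M$,
$$
\mathbb E[h(X)\,U^\top\Omega U]=\mathbb Eh\cdot\operatorname{tr}\Omega+O(n^{-1/2}). \tag{7}
$$
The same holds for $\Omega_1$. This step permits arbitrary dependence between weights and features.

*Total variance.* The normal equations also give $\mathbb E[w_1\hat\varepsilon_1U_1^\top\Delta]=0$. By (6),
$$
U_1^\top\Delta=\rho_1\varepsilon_1+(1-\rho_1)g_1+O_*(n^{-1/2}).
$$
Expanding the product gives
$$
\mathbb E[\rho^2\varepsilon^2]+\mathbb E[\rho(1-2\rho)\varepsilon\,U^\top]\,\mathbb E\Delta_1-\mathbb E[\rho(1-\rho)U^\top\Omega_1U]=O(n^{-1/2}).
$$
The middle term is $O(n^{-1/2})$. By (7), $\operatorname{tr}\Omega=\mathbb E[\rho^2\varepsilon^2]/H+O(n^{-1/2})$. Finally,
$$
\mathbb E\,\mathcal E_{\mathcal T}(\hat\theta_w)=\mathcal E_{\mathcal T}(\theta_w)+O(\|\mathbb E\Delta\|)+\mathbb E[r^*U^\top\Omega U],
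$$
and (7) with $h=r^*$ proves the claim for $\hat w=w$.

*Estimated weights.* Apply the preceding result conditionally on $\hat w$, and put $\delta=\|\hat w-w\|_{L^2}$. On the relevant range, the derivative of $c\mapsto\mathbb E[cw/(1+cw)]$ is bounded away from zero. Thus $|c_{\hat w}-c_w|+\|\rho_{\hat w}-\rho_w\|_{L^2}\le C_M\delta$. The identity
$$
\mathbb E[\rho_{\hat w}UU^\top](\theta_{\hat w}-\theta_w)=\mathbb E[(\rho_{\hat w}-\rho_w)\varepsilon_wU]
$$
gives $\|\theta_{\hat w}-\theta_w\|\le C_M\delta$. Substitution in (1) gives $|\mathcal Q(\hat w)-\mathcal Q(w)|\le C_M\delta$. ∎

### A.2 Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* For Method A, $F(\log c_A)=\kappa$ and $H_A=F'(\log c_A)=J(\kappa)$. For Method B, put $N=F(\log(c_B\xi))$. Conditioning on $\xi$ gives
$$
\mathbb EN=\kappa,\qquad H_B=\mathbb EJ(N). \tag{8}
$$
Conversely, let $N$ be independent of $(U,Y)$, with mean $\kappa$ and compact support in $(0,1)$. Put $T=F^{-1}(N)$. The nuisance factor $\xi=e^T/\mathbb Ee^T$ has $c_B=\mathbb Ee^T$ and realizes (8).

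The supremum of $\mathbb EJ(N)$ over these variables, or over the two-valued ones, is $\widehat J(\kappa)$. Together with (2), this proves (3). It also shows that (i) holds exactly when $J$ is concave.

Now $J'(u)=(\log F')'(F^{-1}(u))$, so $J$ is concave exactly when $F'$ is log-concave. The function $F'$ is the density of $\Lambda-L$, which has the law of $-(L+\Lambda)$. This proves the equivalence.

Finally, $J$ is real analytic and positive, and it tends to zero at both endpoints. It is therefore affine on no interval. If it is concave, it is strictly concave, and (8) gives the strict inequality. ∎

We next record a form of the Kantorovich inequality. Let $\rho=\sigma(t+L)$ and $\nu=1-\rho$. Then $\alpha\nu\le\rho\le\Gamma\alpha\nu$ for some constant $\alpha>0$. Integrate $(\rho-\alpha\nu)(\Gamma\alpha\nu-\rho)\ge0$ and apply the arithmetic–geometric mean inequality. Together with Cauchy–Schwarz, this gives
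$$
1\le\frac{\sqrt{\mathbb E'\rho^2\,\mathbb E'\nu^2}}{\mathbb E'[\rho\nu]}\le k_\Gamma:=\frac{\Gamma+1}{2\sqrt\Gamma}, \tag{9}
$$
where $\mathbb E'$ is the expectation under any law absolutely continuous with respect to the source.

*Proof of Corollary 7.* The logistic density is log-concave, and convolution preserves log-concavity (Ibragimov, 1956). This proves the first claim.

Fix $t$, and let $\mathbb E'$ denote expectation under the source law tilted by $\rho\nu$. Put $m=\mathbb E'\rho$, $v=\mathbb E'(\rho-m)^2$ and $h=\mathbb E'[\rho\nu]=m(1-m)-v$. We have $\sigma''=\sigma'(1-2\sigma)$ and $\sigma'''=\sigma'(1-6\sigma')$. Hence
$$
(\log F')''(t)=1-6h-(1-2m)^2=4v-2h. \tag{10}
$$
Let $k$ be the middle quantity in (9). Direct expansion gives
$$
v=\mathbb E'\rho^2\,\mathbb E'\nu^2-h^2=(k^2-1)h^2,\qquad
1=\mathbb E'(\rho+\nu)^2\ge2(k+1)h .
$$
Therefore $2v\le(k-1)h$. If $\Gamma\le7+4\sqrt3$, then $k\le k_\Gamma\le2$, and (10) is nonpositive.

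For two equally likely values and $t=F^{-1}(1/2)$, the variable $\rho$ equals $1/(1+\sqrt\Gamma)$ or $\sqrt\Gamma/(1+\sqrt\Gamma)$. Then $h=\sqrt\Gamma/(1+\sqrt\Gamma)^2$ and $v=1/4-h$. So (10) equals $1-6h$, which is positive when $\Gamma>7+4\sqrt3$. In that case $J''(1/2)>0$, and $\widehat J(1/2)>J(1/2)$. ∎

### A.3 Proof of Theorem 8

*Upper bound.* Let $\rho_t=\sigma(t+L)$. The derivative of $\mathbb E\rho_t^2/(\mathbb E\rho_t)^2$ has the sign of $(\mathbb E\rho_t^2)^2-\mathbb E\rho_t\,\mathbb E\rho_t^3\le0$. This ratio is therefore nonincreasing in $t$. By symmetry, the corresponding ratio for $1-\rho_t$ is nondecreasing.

Put $a=(\mathbb E\rho_A^2)^{1/2}$ and $b=\{\mathbb E(1-\rho_A)^2\}^{1/2}$. The two monotonicity properties give
$$
J(u)\le u-\frac{a^2u^2}{\kappa^2}\quad(u\le\kappa),\qquad
J(u)\le1-u-\frac{b^2(1-u)^2}{(1-\kappa)^2}\quad(u\ge\kappa).
$$
Apply $x^2\ge2xy-y^2$ to the squares, with $y=\kappa/(a+b)$ in the first bound and $y=(1-\kappa)/(a+b)$ in the second. Because $b^2-a^2=1-2\kappa$, both bounds become the same affine function:
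$$
J(u)\le\frac{(1-2\kappa)u+\kappa^2}{(a+b)^2},\qquad0<u<1 .
$$
By (8), $H_B\le\kappa(1-\kappa)/(a+b)^2$.

Put $z=a^2/H_A=\mathcal Q_A/s^2$ and $k=ab/H_A$. Then $1\le k\le k_\Gamma$ by (9). Using $1-\kappa=b^2+H_A$, we obtain
$$
\frac{\mathcal Q_B}{s^2}\ge\frac{(a+b)^2}{b^2+H_A}-1=\frac{z(z+2k-1)}{z+k^2}.
$$
Consequently,
$$
\frac{\mathcal Q_A}{\mathcal Q_B}\le\frac{z+k^2}{z+2k-1}\le\frac{k^2}{2k-1}\le\frac{k_\Gamma+1}2=\frac{(1+\sqrt\Gamma)^2}{4\sqrt\Gamma}.
$$

*Lower bound.* Fix $\kappa$. Let $r_R$ be proportional to $\Gamma$ on an event of probability $\kappa$ determined by $U_1$, and to $1$ elsewhere. The smaller value $x$ of $c_Ar_R$ solves
$$
\frac{\kappa}{1+\Gamma x}=\frac{(1-\kappa)x}{1+x}.
$$
As $\Gamma\to\infty$, we have $x\sim\sqrt{\kappa/\{(1-\kappa)\Gamma\}}$. Thus
$$
H_A\sim2\sqrt{\kappa(1-\kappa)/\Gamma},\qquad
\mathcal Q_A\sim\frac{s^2}2\sqrt{\frac{\kappa\Gamma}{1-\kappa}} .
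$$

For fixed $u>\kappa$, the two values of $\rho_t$ at $t=F^{-1}(u)$ tend to $1$ and $(u-\kappa)/(1-\kappa)$. Hence $J(u)\to(u-\kappa)(1-u)/(1-\kappa)$. Since $\widehat J$ is concave and nonnegative,
$$
\widehat J(\kappa)\ge\sqrt\kappa\,J(\sqrt\kappa)\longrightarrow\kappa\,\frac{1-\sqrt\kappa}{1+\sqrt\kappa}.
$$
Equation (3) now gives
$$
\liminf_{\Gamma\to\infty}\frac1{\sqrt\Gamma}\sup_\xi\frac{\mathcal Q_A}{\mathcal Q_B}\ge\frac{1-\sqrt\kappa}{4\sqrt{1-\kappa}} .
$$
Let $\kappa\downarrow0$. ∎

### A.4 Proofs of Theorem 9 and Proposition 10

*Proof of Theorem 9(i).* Let $[x_-,x_+]$ be the smallest interval containing $r_R$ almost surely. Then $x_+=\Gamma x_-$ and $x_-\le1$. For $x$ in this interval, write $\rho(x)=c_Ax/(1+c_Ax)$ and $\nu=1-\rho$. Since $\rho(x_-)\le\kappa$ and $\rho(x_+)\le\Gamma\rho(x_-)$,
$$
\rho\le\kappa\Gamma,\qquad\rho(x_+)-\rho(x_-)\le\kappa(\Gamma-1),\qquad
\frac{\nu(x_-)}{\nu(x_+)}=1+(\Gamma-1)\rho(x_-)\le1+\frac1\Gamma. \tag{11}
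$$

*Step 1: the mean change in leverage is controlled by its second moment.* Put $\tau=c_B\xi/c_A$. At $r_R=x$, the difference $\rho_B-\rho_A$ equals
$$
D(x)=\frac{\rho\nu(\tau-1)}{1+\rho(\tau-1)} .
$$
Let $m(x)=\mathbb ED(x)$, $v(x)=\mathbb ED(x)^2$ and $q=v/(\rho\nu)$, with expectations over $\xi$. Then
$$
q(x)=\mathbb E\,\frac{c_Ax(\tau-1)^2}{(1+c_Ax\tau)^2}.
$$
The derivative of $\log\{x/(1+c_Ax\tau)^2\}$ with respect to $\log x$ lies in $[-1,1]$. Hence $q\le\Gamma q_*$ on the interval, where $q_*$ is the minimum of $q$.

Both leverages have mean $\kappa$, so $\mathbb Em(r_R)=0$. The continuous function $m$ therefore has a zero $x_0\in[x_-,x_+]$. Use the subscript $0$ for values at $x_0$. The formula for $D$ gives
$$
\rho_0\nu_0D-\rho\nu D_0=(\rho_0-\rho)DD_0 .
$$
Take expectations and apply Cauchy–Schwarz. Since
$$
\frac{(\rho-\rho_0)^2}{\rho\nu\,\rho_0\nu_0}=\frac{(x-x_0)^2}{xx_0}\le\frac{(\Gamma-1)^2}{\Gamma},
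$$
we obtain
$$
m^2\le\frac{(\rho-\rho_0)^2}{\rho_0\nu_0}\,v\,q_0\le(\Gamma-1)^2\rho\nu\,q_*v\le(\Gamma-1)^2v^2. \tag{12}
$$

*Step 2: the variance weights increase.* From now on evaluate these functions at $r_R(U)$. By (11) and (12),
$$
\mathbb E[\rho_B^2\mid U]=\rho^2+2\rho m+v\ge\rho^2+(1-2\lambda)v .
$$
Since $H_w=\kappa-\mathbb E\rho_w^2$, this gives $H_B\le H_A$. Hence $\omega_B\ge\omega_A+(1-2\lambda)v/H_A$.

Put $f=\varepsilon_B-\varepsilon_A$, a linear function of $U$, and $W=\mathbb E[v\varepsilon_B^2]=\mathbb E[(\rho_B-\rho_A)^2\varepsilon_B^2]$. By (4),
$$
\mathcal Q_B-\mathcal Q_A\ge\frac{(1-2\lambda)W}{H_A}+2\,\mathbb E[\omega_A\varepsilon_Af]. \tag{13}
$$

*Step 3: the change in bias cannot offset this increase.* Write $\|g\|_\rho^2=\mathbb E[\rho g^2]$. The population normal equations give
$$
\mathbb E[\rho\varepsilon_Af]=0,\qquad\mathbb E[(\rho+m)\varepsilon_Bf]=0 .
$$
By (5), (11) and $H_A\le\kappa$, the function $\omega_A/\rho$ has oscillation at most $2\kappa(\Gamma-1)/H_A$. The first normal equation lets us subtract its midrange. Therefore
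$$
|\mathbb E[\omega_A\varepsilon_Af]|\le\frac{\kappa(\Gamma-1)}{H_A}\,\|\varepsilon_A\|_\rho\|f\|_\rho. \tag{14}
$$

The two normal equations give $\|f\|_\rho^2=-\mathbb E[m\varepsilon_Bf]$. Cauchy–Schwarz and (12) then give
$$
\|f\|_\rho^2\le\mathbb E[m^2\varepsilon_B^2/\rho]\le(\Gamma-1)^2\nu(x_-)\,q_*W .
$$
Optimality of $\theta_A$ and the bound $\rho q_*\le v/\nu$ give
$$
q_*\|\varepsilon_A\|_\rho^2\le q_*\|\varepsilon_B\|_\rho^2\le W/\nu(x_+).
$$
By (11), $\|\varepsilon_A\|_\rho\|f\|_\rho\le(\Gamma-1)\sqrt{1+1/\Gamma}\,W\le\Gamma W$. Thus (14) is at most $\lambda W/H_A$, and (13) proves the claim. ∎

*Proof of Theorem 9(ii).* Let $E=\{|U_1|>t\}$ have probability $\pi$. Take $Y=\mathbf 1_E$ and $r_R\propto1+(\Gamma-1)\mathbf 1_E$. Let $\xi\propto N/(1-N)$, where $N$ is independent of $U$ and has mean $\kappa$ and compact support in $(0,1)$.

By symmetry, $\theta_A=\theta_B=\theta_{\mathcal T}=0$. Put $\psi(u)=\Gamma u/\{1+(\Gamma-1)u\}$. As $\pi\to0$, the leverage $\rho_B$ tends to $N$ off $E$ and to $\psi(N)$ on $E$. The same holds for $\rho_A$ with $\kappa$ in place of $N$. Hence
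$$
\frac{\mathcal Q_A}\pi\to\frac{\psi(\kappa)^2}{\kappa(1-\kappa)},\qquad
\frac{\mathcal Q_B}\pi\to\frac{\mathbb E\psi(N)^2}{\mathbb E[N(1-N)]}. \tag{15}
$$

Set $\kappa=K/\Gamma^2$. Evaluate the right sides of (15) for the variable $N$ that equals $1$ with probability $\kappa(1-K^{-1/2})$ and is otherwise constant, with mean $\kappa$. As $\Gamma\to\infty$, that constant is asymptotic to $\kappa/\sqrt K$. The two right sides tend to $K$ and $2\sqrt K-1$, and the second is smaller.

Fix a large $\Gamma$. Replace $N$ by $(1-\delta)N+\delta\kappa$ with $\delta$ small, which makes it admissible. Then take $\pi$ small. Both steps preserve the strict inequality. ∎

*Proof of Proposition 10.* Let $g=\operatorname{sgn}U_2$. Let $V$ be a fair sign and $\zeta\sim\mathcal N(0,1)$, with $U,V,\zeta$ independent. For $\beta\ge2$, take $X=(U,V)$ and
$$
Y=\beta gU_1+\zeta,\qquad r_R\propto\beta^{2g},\qquad\xi\propto\beta^V .
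$$
For a weight depending only on $(g,V)$, we have $\theta_w=\beta\tau_w\mathbf e_1$ with $\tau_w=2\mathbb E[\rho_wg]$. Thus
$$
\mathcal Q(w)=\beta^2(\tau_w-\mathbb E_{\mathcal T}g)^2+\frac{\mathbb E[\rho_w^2\{1+\beta^2(g-\tau_w)^2\}]}{H_w}.
$$
Unit weights give $\mathcal Q(1)\ge\beta^2$. By symmetry, $\rho_A=\sigma(2g\log\beta)$ and $\rho_B=\sigma((2g+V)\log\beta)$. Since $H_A\le\beta^{-2}$, we get $\mathcal Q_A\ge\beta^2/4$.

For Method B, $|\rho_B-\mathbf 1_{\{g=1\}}|\le1/\beta$ and $H_B\ge1/(8\beta)$. Both $\tau_B$ and $\mathbb E_{\mathcal T}g$ lie in $[1-2/\beta,1]$, and $\rho_B|g-\tau_B|\le2/\beta$. Hence $\mathcal Q_B\le4+40\beta$. Let $\beta\to\infty$. ∎

### A.5 Proof of Theorem 11

Put $\phi(z)=z/(1+z)$. This function is strictly concave, and
$$
(\phi^2)''(z)=\frac{2(1-2z)}{(1+z)^4}.
$$

(i) Let $b=\|r^*\|_\infty$. Since $\mathbb Er^*=1$, we have $\kappa\ge c_B/(1+c_Bb)$. Thus $\phi(c_Bb)\le\kappa b\le1/3$, so $c_Br^*\le1/2$. Concavity of $\phi$ gives $\mathbb E\phi(c_Br_R)\ge\kappa$, and hence $c_A\le c_B$. Convexity of $\phi^2$ on $[0,1/2]$ gives
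$$
\mathbb E[\rho_B^2\mid U]\ge\phi(c_Br_R)^2\ge\rho_A^2 .
$$
It follows that $H_B\le H_A$ and $\omega_B\ge\omega_A$. Linear labels have $\varepsilon_A=\varepsilon_B$, so (4) proves the claim.

(ii) Let $E=\{U_1>t\}$, and let $V,\zeta$ be fair signs, with $U,V,\zeta$ independent. Take $X=(U,V)$, $r^*=1+\delta V\mathbf 1_E$ and $Y=\zeta\mathbf 1_E$. Then $r_R=1$, the labels are linear with $\theta_0=0$, and $c_A=\kappa/(1-\kappa)>1/2$.

As $t\to\infty$, we have $c_B\to c_A$ and $H_B\to H_A$. Therefore
$$
\frac{\mathcal Q_B}{\mathcal Q_A}\to\frac{\mathbb E\,\phi(c_A(1+\delta V))^2}{\phi(c_A)^2}.
$$
For small $\delta>0$, this is below one, because $\phi^2$ is strictly concave on $(1/2,\infty)$.

(iii) Fix $\delta\in(0,1)$ with $(1-\delta)^2\ge1/C$. Let $r_R=1+\delta\operatorname{sgn}U_2$, and let $\rho_-<\rho_+$ be the two values of $\rho_A$. Define labels in $\{-1,1\}$ by
$$
\mathbb E[Y\mid U]=
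\begin{cases}
-\operatorname{sgn}U_1,&U_2<0,\\
(\rho_-/\rho_+)\operatorname{sgn}U_1,&U_2>0 .
\end{cases}
$$
For a function $h$ taking the values $h_\pm$ on the two half-spaces,
$$
\mathbb E[hYU]=\frac{\rho_-\mathbb E|U_1|}2\Big(\frac{h_+}{\rho_+}-\frac{h_-}{\rho_-}\Big)\mathbf e_1 .
$$
Taking $h=\rho_A$ gives $\theta_A=0$. Taking $h=\omega_A$ and using (5) gives $\mathbb E[\omega_AYU]=\beta\mathbf e_1$ with $\beta>0$. Also $\mathbb E[\rho_AUU^\top]=\kappa I_d$.

For $t>0$, put $E=\{U_2<0,\ U_1>t\}$. Let $V$ be independent of $(U,Y)$, equal to each of $\pm1$ with probability $\eta/\{2P(E)\}$, and zero otherwise. Set $r^*=r_R(1+\delta V\mathbf 1_E)$, which lies in $[1/C,C]$. At $\eta=0$ the two methods coincide.

For fixed $(c,\theta)$, all the expectations in Definition 4 are affine in $\eta$. They are also smooth in $(c,\theta)$. By the implicit function theorem, $c_B,H_B,\theta_B$ are differentiable at $\eta=0$. The law of $r^*$ does not depend on $t$, so neither do $c_B(\eta)$ and $H_B(\eta)$.

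Put
$$
\alpha=\phi(c_A(1-\delta))-\tfrac12\sum_\pm\phi\big(c_A(1-\delta)(1\pm\delta)\big)>0 .
$$
Since $Y=-1$ on $E$, differentiating the normal equations at $\eta=0$ gives
$$
\kappa\,\frac{d\theta_{B,1}}{d\eta}=\frac d{d\eta}\mathbb E[\rho_BYU_1]=\alpha\,\mathbb E[U_1\mid E]+C_1\ge\alpha t+C_1 .
$$
The constant $C_1$ comes from the change in $c_B$ and does not depend on $t$.

Now differentiate (4). With $\theta$ held at zero, its right side equals $\kappa/H_B$, because $Y^2=1$. The derivative of this term is a constant $C_2$ that does not depend on $t$. The gradient in $\theta$ is $-2\beta\mathbf e_1$. Hence
$$
\frac{d\mathcal Q_B}{d\eta}\Big|_{\eta=0}\le C_2-\frac{2\beta}\kappa(\alpha t+C_1).
$$
This is negative for large $t$. Fix such a $t$ and take $\eta>0$ small. ∎

### A.6 Proof of Proposition 12

Put $\bar\rho=\mathbb E[\rho_w\mid U]$. It has mean $\kappa$, so $c_{\bar w}=1$ and $\rho_{\bar w}=\bar\rho$. By sufficiency, $\rho_w$ and $\bar\rho$ define the same population least-squares objective. Thus $\theta_{\bar w}=\theta_w$, and the bias terms in (1) agree. Moreover,
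$$
\mathbb E[\rho_w^2\varepsilon_w^2]=\mathbb E[\bar\rho^2\varepsilon_w^2]+\mathbb E[\operatorname{Var}(\rho_w\mid U)\varepsilon_w^2],\qquad
H_{\bar w}=H_w+\mathbb E\operatorname{Var}(\rho_w\mid U)\ge H_w .
$$
Substitution in (1) proves the inequality. ∎

### A.7 Proof of Proposition 13

Let $U\sim\mathcal N(0,1)$, and choose $k$ cells of equal probability. In each cell, call a subset of conditional probability $1/\Gamma$ *heavy* and the rest *light*. Let $r_R$ be proportional to $\Gamma$ on heavy points and to $1$ on light points. Independently, *mark* each observation with probability $\Gamma^{-1/2}$. Let $\xi$ be proportional to $\Gamma$ on marked observations and to $1$ otherwise. Let $Y\in\{0,1\}$ be an independent fair coin.

The cells have equal target probability, and the excess logistic risk is $k^{-1}\sum_j\log\cosh(\theta_j/2)$. The fitted $\hat\theta_j$ is the logit of the weighted label mean $\hat q_j$, clipped to $[-1,1]$. Hence $\log\cosh(\hat\theta_j/2)$ lies between two positive absolute multiples of $(\hat q_j-1/2)^2$. After averaging over labels, the expected excess risk lies between two positive absolute multiples of $\mathbb E\chi$, where
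$$
\chi=\frac{\sum_iw_i^2}{(\sum_iw_i)^2}.
$$
The sums run over the first cell, and $\chi=0$ if that cell is empty.

For Method A, the number of heavy observations in the cell is $\operatorname{Bin}(n,1/n)$. It equals one with probability at least $1/e$. Given this event, the number of light observations has mean $\Gamma-1$, so it is at most $2\Gamma$ with probability at least $1/2$. In that case $\chi\ge1/9$. Thus $\mathbb E\chi\ge1/(18e)$.

For Method B, the cell contains a marked heavy observation with probability at most $\Gamma^{-1/2}$. Otherwise, no weight in the cell exceeds that of a marked light observation. If $N$ counts the marked light observations, then $\chi\le2/(N+1)$ on this event. The variable $N$ is binomial with mean $(\Gamma-1)/\sqrt\Gamma$, so $\mathbb E[1/(N+1)]\le\sqrt\Gamma/(\Gamma-1)$. Hence $0<\mathbb E\chi\le5/\sqrt\Gamma$. Comparing the two bounds proves the claim. ∎
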